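# Multiplier rules on balls of explicit radius for approximate solutions of Lipschitz vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Isac and Tammer derived multiplier inequalities along tangent directions near approximate solutions of vector optimization problems. We prove such inequalities for all feasible points in a ball of explicit radius. The objective is locally Lipschitz on a closed subset of a Banach space $X$, and its values lie in a Banach space $Y$ ordered by a cone with non-empty interior. If $X$ is $p$-uniformly convex, then moving the centre by at most $\rho$ gives the radius $\rho/N$ with an additional error of order $(\log N)^{-1/p}$, for every such cone. For normal cones, an error bound tending to zero exists if and only if $X$ or $Y$ is superreflexive. The logarithmic order is exact if the cone is normal, $Y$ is not superreflexive, $X=L^s[0,1]$, $1<s<\infty$, and $p=\max\{s,2\}$.

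## 1 Introduction

The purpose of this paper is to find the size of the neighborhood on which a multiplier rule for approximate solutions is valid. We study the problem (VP)

$$V-\min f(x)\quad\text{subject to}\quad x\in S,$$

where $X,Y$ are real Banach spaces, $S\subseteq X$ is closed and $f:S\to Y$. The order $\le_K$ comes from a proper pointed closed convex cone $K\subset Y$. We write $B(x,\rho)$ for closed balls. **Throughout, $\operatorname{int}K\ne\emptyset$**, and we fix $e\in Y$ with $B(e,1)\subset K$.

Each result uses some of the following assumptions. The first three concern the spaces.

$(A_{space}1)$ $X$ is $p$-uniformly convex: for some $p\ge2$, $\kappa_X\ge1$ and all $a,b\in X$,
$$\Big\|\frac{a+b}2\Big\|^p+\kappa_X^{-p}\Big\|\frac{a-b}2\Big\|^p\le\frac{\|a\|^p+\|b\|^p}2 .$$

$(A_{space}2)$ $Y$ has martingale type $q\in(1,2]$: for some $\kappa_Y\ge1$, all finite bounded $Y$-valued martingales with $M_0=0$ satisfy $\mathbb E\|M_N\|^q\le\kappa_Y^q\sum_{k=1}^N\mathbb E\|M_k-M_{k-1}\|^q$.

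$(A_{space}3)$ $X$ has finite dimension $n\ge1$.

*Remark 1.* Hilbert spaces satisfy $(A_{space}1)$ with $p=2$, $\kappa_X=1$. The spaces $l^s$ and $L^s$, $1<s<\infty$, satisfy it with $p=\max\{s,2\}$ (see [2]). By Pisier [18], every superreflexive space has an equivalent norm satisfying $(A_{space}1)$ and has martingale type $q$ for some $q>1$.

The remaining assumptions concern the cone and the objective.

$(A_{cone}1)$ $K$ is normal.

$(A_{cone}2)$ $K=\{y\mid y_i^*(y)\ge0,\ i=1,\dots,m\}$ with $m\ge2$ and $y_i^*\in Y^*\setminus\{0\}$.

$(A_{map})$ $f$ is locally Lipschitz on $S$.

Isac and Tammer [13, Theorem 2] start from a normal cone, a vector $k^0\in K\setminus\{0\}$ and a point $x_0$ with $f(x_0)\le_Kf(x)+\varepsilon k^0$ for all $x\in S$. Assuming that a vector-valued directional derivative $Df$ exists, they find $x_\varepsilon$ with $f(x_\varepsilon)\le_Kf(x_0)$ and $\|x_\varepsilon-x_0\|\le\sqrt\varepsilon$, and a positive functional $y^*\neq0$ with
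$$y^*(Df(x_\varepsilon,h))\ge-\sqrt\varepsilon\,y^*(k^0)\|h\|$$
for all $h$ in a given convex cone of Clarke tangent directions.

Later work treats cones with empty interior (Durea, Dutta and Tammer [7]), set-valued objectives (Bao and Mordukhovich [3], Zheng and Ng [20]), quasi-solutions (Gutiérrez, Jiménez and Novo [12]) and variable domination structures (Durea, Günther, Strugariu and Tammer [8]). For non-convex problems these multiplier rules use derivatives, subdifferentials or coderivatives. They give no lower bound for the radius on which a multiplier works.

Theorem 2 supplies such a bound. Assume $(A_{map})$, and require only that $x_0$ is $\varepsilon k^0$-efficient. Let $L$ be a Lipschitz constant of $f$ on $S\cap B(x_\varepsilon,2\rho)$. For every integer $N\ge2$ we find $x\in S\cap B(x_\varepsilon,\rho)$ and a positive functional $y^*$ with $y^*(e)=1$ such that
$$y^*(f(u)-f(x))\ge-\big(\sqrt\varepsilon\,y^*(k^0)+(L+\sqrt\varepsilon\|k^0\|)\gamma_N\big)\|u-x\|$$
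for **all** $u\in S$ with $\|u-x\|<\rho/N$. Here one may use any applicable line of

$$\gamma_N=\begin{cases}24\,\kappa_X(\log_2N)^{-1/p}&\text{under }(A_{space}1),\\[2pt] 5\,\kappa_YN^{1/q-1}&\text{under }(A_{space}2),\\[2pt] 4\sqrt{n\log(2N+3)/N}&\text{under }(A_{space}3),\\[2pt] 3\sqrt{(\log m)/N}&\text{under }(A_{cone}2).\end{cases}\tag{1}$$

No differentiability or convexity of the problem is needed. The multiplier inequality of [13] follows by a limiting argument, in arbitrary Banach spaces (Corollary 1).

The main results are the first line of (1), its sharpness, and the characterization by superreflexivity in Theorem 3. To our knowledge they are new. The first line places no restriction on the dimension of $X$ or on the number of criteria.

Several ideas are borrowed. The question is modelled on the uniform affine approximation of Lipschitz maps studied by Bates et al. [4]. Passing from a minimax statement to a random process is standard in online learning [1], and the second and fourth rates in (1) are the regret rates known there [6, 19]. Lemma 4 is a form of the Markov convexity of Lee, Naor and Peres [15]. The lower bounds use theorems of James [14] and Bourgain [5].

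Section 2 collects facts on cones, and Section 3 recalls the solution concepts and the variational principle. Section 4 develops a linear scalarization scheme, from which Section 5 derives the optimality conditions. Section 6 treats sharpness, and Section 7 treats finitely many criteria.

## 2 Properties of the ordering cone

Let $K^*$ be the dual cone and put
$$\Lambda:=\{y^*\in K^*\mid y^*(e)=1\}.$$
This set is convex and weak* compact, and $\|y^*\|\le1$ on $\Lambda$. In particular, $\|e\|\ge1$. The functional of Gerth and Weidner [10] (see also [11, Section 2.3]) is
$$\varphi(y):=\min\{t\in\mathbb R\mid y\le_Kte\}=\max_{y^*\in\Lambda}y^*(y).$$
It is sublinear and 1-Lipschitz, and
$$\varphi(y+te)=\varphi(y)+t,\qquad -K=\{\varphi\le0\},\qquad-\operatorname{int}K=\{\varphi<0\}.$$

Under $(A_{cone}2)$ we normalize $y_i^*(e)=1$, so that $\varphi=\max_iy_i^*$. Under $(A_{cone}1)$, the formula $|y|_e:=\max_{y^*\in\Lambda}|y^*(y)|$ defines an equivalent norm. By the bipolar theorem its dual unit ball is $\operatorname{conv}(\Lambda\cup-\Lambda)$.

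*Example 1.* The natural cones of $C[a,b]$, $l^\infty$ and $L^\infty[0,1]$ are normal, and the constant function $1$ can serve as $e$. None of these spaces is superreflexive.

Let $T_H$ be the binary tree of all sign sequences $v=(v_1,\dots,v_k)$ of length $|v|=k\le H$. Its root is $o$ and its graph distance is $d_T$. The children of $v$ are $(v,\pm1)$. The next lemma is needed only for the lower bounds.

**Lemma 1.** *Assume $(A_{cone}1)$ and let $Y$ be not superreflexive. There is $\theta\in(0,1]$ such that for every $H$ some map $M:T_H\to Y$ satisfies $M(o)=0$,*
$$M(v,\pm1)=M(v)\pm y_v\ \text{ with }\|y_v\|\le1\quad(|v|<H),\qquad\varphi(M(v))\ge\theta|v|\quad(v\in T_H).$$

*Proof:* We may work with $|\cdot|_e$, since returning to the given norm only changes $\theta$. By James' characterization of superreflexivity [14], the unit balls of $Y$ and $Y^*$ contain arbitrarily long finite sequences $(y_i)$ and $(z_j^*)$ with
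$$z_j^*(y_i)=\tfrac12\quad(j\le i),\qquad z_j^*(y_i)=0\quad(j>i).$$
Write $z_j^*=\alpha_ju_j^*-(1-\alpha_j)w_j^*$ with $u_j^*,w_j^*\in\Lambda$ and $\alpha_j\in[0,1]$.

Put $\eta=1/32$. By Ramsey's theorem we can pass to an arbitrarily long subsequence for which there are $\alpha\in[0,1]$ and $a,b,a',b'\in[-1,1]$ with the following properties:

- $|\alpha_j-\alpha|\le\eta$ for all $j$;
- $|u_j^*(y_i)-a|\le\eta$ and $|w_j^*(y_i)-b|\le\eta$ for $j<i$;
- $|u_j^*(y_i)-a'|\le\eta$ and $|w_j^*(y_i)-b'|\le\eta$ for $j>i$.

Then $\alpha a-(1-\alpha)b$ is within $3\eta$ of $1/2$, and $\alpha a'-(1-\alpha)b'$ is within $3\eta$ of $0$. So one of $|a-a'|$, $|b-b'|$ is at least $\frac12-6\eta=10\eta$. Suppose it is the first; otherwise use $w_j^*,b,b'$ below. The vectors
$$\tilde y_i:=\tfrac12\operatorname{sgn}(a'-a)\Big(y_i-\frac{a+a'}2\,e\Big)$$
lie in the unit ball. They satisfy $u_j^*(\tilde y_i)\ge1/16$ for $j>i$ and $u_j^*(\tilde y_i)\le-1/16$ for $j<i$.

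Assign indices $i(v)$ to the nodes of $T_H$ in the increasing order of $\sum_kv_k2^{-k}$. Define $M$ by $y_v:=\tilde y_{i(v)}$. If the path from $o$ to $v$ leaves a node $w$ through $(w,+1)$, then $i(v)>i(w)$. If it leaves through $(w,-1)$, then $i(v)<i(w)$. Hence each edge of this path contributes at least $1/16$ to $u_{i(v)}^*(M(v))$. □

## 3 Solution concepts and a variational principle of Ekeland's type

Let $k^0\in K\setminus\{0\}$ and $\varepsilon>0$. A point $x_0\in S$ is called

- *$\varepsilon k^0$-efficient* if $f(x)\notin f(x_0)-\varepsilon k^0-(K\setminus\{0\})$ for all $x\in S$;
- *weakly efficient* if $\varphi(f(x)-f(x_0))\ge0$ for all $x\in S$;
- *strictly efficient* if $\varphi(f(x)-f(x_0))>0$ for all $x\in S\setminus\{x_0\}$.

Since $K$ is pointed, the hypothesis on $x_0$ in [13] implies $\varepsilon k^0$-efficiency. The following principle is known (cf. [11, Section 3.10]). We include its short proof.

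**Theorem 1.** *Let $f$ be continuous and let $x_0$ be $\varepsilon k^0$-efficient. Let $\lambda>0$ and $c:=\varepsilon/\lambda$. Then there is $x_\varepsilon\in S$ with $f(x_\varepsilon)\le_Kf(x_0)$ and $\|x_\varepsilon-x_0\|\le\lambda$ which is strictly efficient for $f+c\|\cdot-x_\varepsilon\|k^0$ on $S$.*

*Proof:* Put $\psi(x):=\inf\{t\mid f(x)-f(x_0)\le_Ktk^0\}$. Then $\psi\ge-\varepsilon$ and $\psi(x_0)\le0$. Finite infima are attained and the sublevel sets of $\psi$ are closed.

Ekeland's principle [9] gives $x_\varepsilon$ with $\psi(x_\varepsilon)+c\|x_\varepsilon-x_0\|\le0$ and
$$\psi(x)+c\|x-x_\varepsilon\|>\psi(x_\varepsilon)\qquad(x\ne x_\varepsilon).$$
The first inequality yields the first two assertions. If $f(x)+c\|x-x_\varepsilon\|k^0\le_Kf(x_\varepsilon)$, then $\psi(x)+c\|x-x_\varepsilon\|\le\psi(x_\varepsilon)$, and so $x=x_\varepsilon$. □

## 4 Linear scalarization scheme

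In this section $Q\subseteq X$ is closed, $F:Q\to Y$ is 1-Lipschitz and $\bar x\in Q$. We fix $\rho>0$ and an integer $N\ge2$, and put $\delta:=\rho/N$.

**Definition 1.** Let $\gamma>0$. A point $x\in Q$ is *$(\gamma,\delta)$-supported* if some $y^*\in\Lambda$ satisfies
$$y^*(F(u)-F(x))\ge-\gamma\|u-x\|\qquad\text{for all }u\in Q\text{ with }\|u-x\|<\delta .$$

If there are no such points, a single random path lowers all linear scalarizations on average.

**Lemma 2.** *Suppose that no point of $Q\cap B(\bar x,\rho)$ is $(\gamma,\delta)$-supported. Then there are a countable probability space, a filtration $(\mathcal F_k)_{k=0}^N$ and adapted random variables $z_k\in Q$, $\ell_k\in\mathbb R$ such that*

*(i) $z_0=\bar x$, $\ell_0=0$, $\ell_N\ge\rho$ and $\|z_k-z_{k-1}\|\le2\delta$;*

*(ii) $y^*(F(z_k))+\gamma\ell_k$ is a bounded supermartingale for every $y^*\in\Lambda$.*

*Proof:* Let $x\in Q\cap B(\bar x,\rho)$. A *move from $x$* is a finitely supported probability measure $\mu$ on $\{u\in Q\mid\|u-x\|<\delta\}$ with
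$$\int\big(F(u)-F(x)+\gamma\|u-x\|e\big)\,d\mu(u)\in-\operatorname{int}K.\tag{2}$$
As $\mu$ ranges over all finitely supported probability measures on this set, the integrals form a convex set. If it missed $-\operatorname{int}K$, separation would give $y^*\in\Lambda$ that is non-negative on it, and $x$ would be supported. So moves exist.

Let $\beta(x)$ be the supremum of the mean lengths $\int\|u-x\|\,d\mu$ of moves from $x$. Since $0\notin\operatorname{int}K$, we have $0<\beta(x)\le\delta$. A move from $x$ is also a move from all nearby points, so $\beta$ is lower semicontinuous. Choose a move $\mu_x$ of mean length at least $\beta(x)/2$.

Put $\xi_0=\bar x$ and $t_0=0$. While $t_j<\rho$, draw $\xi_{j+1}$ according to $\mu_{\xi_j}$ and put $t_{j+1}=t_j+\|\xi_{j+1}-\xi_j\|$. This is possible because $\|\xi_j-\bar x\|\le t_j$. Once $t_j\ge\rho$, keep both sequences constant. Define
$$\tau_k:=\inf\{j\mid t_j\ge k\delta\}\qquad(0\le k\le N).$$

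We have $\mathbb E\sum_{j<\tau_N}\beta(\xi_j)\le2(\rho+\delta)$. On the event $\tau_N=\infty$ the path has finite length, so it converges in $Q\cap B(\bar x,\rho)$. Then $\liminf\beta(\xi_j)>0$ and the sum diverges. Hence $\tau_N<\infty$ almost surely.

Take as probability space the countably many terminated paths of positive probability. Let $\mathcal F_k$ be generated by the path up to $\tau_k$, and put $z_k=\xi_{\tau_k}$ and $\ell_k=t_{\tau_k}$. Then $k\delta\le\ell_k<(k+1)\delta$, which gives (i). By (2), each process $y^*(F(\xi_j))+\gamma t_j$ is a bounded supermartingale. Optional sampling gives (ii). □

Extend $z_k$, $\ell_k$ and $\mathcal F_k$ to $k\in\mathbb Z$ by keeping them constant for $k\le0$ and for $k\ge N$. For an integer $r\ge1$ put
$$D_r(k):=z_{k+r}-2z_k+z_{k-r}.$$

Property (ii) concerns fixed multipliers, whereas the multiplier attaining $\varphi(F(z_{k+r})-F(z_k))$ depends on the future. The resulting loss is controlled by the error of linear extrapolation.

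**Lemma 3.** *For the process of Lemma 2 and all $k\in\mathbb Z$, $r\ge1$,*
$$\mathbb E\,\varphi\big(F(z_{k+r})-F(z_k)\big)\le-\gamma\,\mathbb E(\ell_{k+r}-\ell_k)+2\,\mathbb E\|D_r(k)\|.$$

*Proof:* Fix an atom of $\mathcal F_k$ and let $\mathbb E'$ denote the conditional expectation on it. There $z_k$ and $w:=2z_k-z_{k-r}$ are constant. For each possible value $v$ of $z_{k+r}$ choose $y_v^*\in\Lambda$ attaining $\varphi(F(v)-F(z_k))$. Applying Lemma 2 (ii) to this fixed functional gives
$$\begin{aligned}\varphi(F(v)-F(z_k))&=\mathbb E'y_v^*\big(F(z_{k+r})-F(z_k)\big)+\mathbb E'y_v^*\big(F(v)-F(z_{k+r})\big)\\&\le-\gamma\,\mathbb E'(\ell_{k+r}-\ell_k)+\|v-w\|+\mathbb E'\|z_{k+r}-w\|.\end{aligned}$$
Average over $v$ with the conditional law of $z_{k+r}$, and then over the atoms. Since $z_{k+r}-w=D_r(k)$, the assertion follows. □

In a uniformly convex space, extrapolation is accurate at some scale (cf. [15]).

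**Lemma 4.** *Assume $(A_{space}1)$ and put $J:=\lfloor\log_2N\rfloor+1$. For the process of Lemma 2 there are $r\in\{1,\dots,N\}$ and a residue class $I\subseteq\mathbb Z$ modulo $r$ such that*
$$\sum_{k\in I}\mathbb E\|D_r(k)\|\le12\,\kappa_X\,\rho\,J^{-1/p}.$$

*Proof:* Let $V_r:=r^{-p}\sum_{k\in\mathbb Z}\|z_{k+r}-z_k\|^p$. Then $V_1\le N(2\delta)^p$. Apply $(A_{space}1)$ to $a=(z_{k+r}-z_k)/r$ and $b=(z_k-z_{k-r})/r$, and sum over $k$. This gives
$$(2\kappa_Xr)^{-p}\sum_k\|D_r(k)\|^p\le V_r-V_{2r}.$$
Add these inequalities for $r=1,2,4,\dots,2^{J-1}$ and take expectations. For one of these values of $r$,
$$\sum_k\mathbb E\|D_r(k)\|^p\le(4\kappa_Xr\delta)^pN/J .$$
The vector $D_r(k)$ vanishes unless $-r<k<N+r$, which leaves fewer than $3N$ indices. Hölder's inequality yields
$$\sum_k\mathbb E\|D_r(k)\|\le12\kappa_Xr\delta NJ^{-1/p}.$$
One of the $r$ residue classes carries at most the fraction $1/r$ of this sum. □

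**Proposition 1.** *Let $\bar x$ be weakly efficient for $F$ on $Q$. Assume one of the four conditions in (1), and let $\gamma_N$ be the corresponding number. Then $Q\cap B(\bar x,\rho)$ contains a $(\gamma_N,\rho/N)$-supported point.*

*Proof:* Suppose not, and take the process of Lemma 2 with $\gamma=\gamma_N$.

Assume $(A_{space}1)$ and choose $r$ and $I$ by Lemma 4. The increments $F(z_{k+r})-F(z_k)$, $k\in I$, add up to $F(z_N)-F(\bar x)$, and only finitely many are non-zero. Weak efficiency, subadditivity of $\varphi$ and Lemma 3 give
$$0\le\mathbb E\,\varphi(F(z_N)-F(\bar x))\le-\gamma\rho+24\kappa_X\rho J^{-1/p}.$$
This is impossible, because $J>\log_2N$.

For the other cases write $F(z_N)-F(\bar x)=M_N+A$, where
$$A:=\sum_{k=1}^N\mathbb E\big(F(z_k)-F(z_{k-1})\mid\mathcal F_{k-1}\big)$$
and $(M_k)$ is the martingale of the centred increments. Its increments have norm at most $4\delta$. By Lemma 2 (ii),
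$$\varphi(A)\le-\gamma\sum_{k=1}^N\mathbb E(\ell_k-\ell_{k-1}\mid\mathcal F_{k-1}),\qquad\text{so}\qquad\mathbb E\,\varphi(A)\le-\gamma\rho.\tag{3}$$
Weak efficiency now gives $\gamma\rho\le\mathbb E\,\varphi(M_N)$.

Under $(A_{space}2)$ it follows that $\gamma\rho\le\mathbb E\|M_N\|\le4\kappa_Y\delta N^{1/q}$, a contradiction.

For $y^*\in\Lambda$, each increment of $y^*(M_k)$ lies conditionally in an interval of length $4\delta$. Hoeffding's lemma gives $\mathbb E\exp(ty^*(M_N))\le\exp(2t^2\delta^2N)$. By Jensen's inequality, any $y_1^*,\dots,y_m^*\in\Lambda$ therefore satisfy
$$\mathbb E\max_iy_i^*(M_N)\le\inf_{t>0}\Big(\frac{\log m}t+2t\delta^2N\Big)=\delta\sqrt{8N\log m}.\tag{4}$$
Under $(A_{cone}2)$ this yields $\gamma\le\sqrt{8(\log m)/N}$, a contradiction.

Under $(A_{space}3)$, choose a maximal $\delta$-separated subset $\{u_1,\dots,u_m\}$ of $Q\cap B(\bar x,\rho+\delta)$. Comparing volumes gives $m\le(2N+3)^n$. Choose $y_i^*\in\Lambda$ with $y_i^*(F(u_i)-F(\bar x))\ge0$. By its construction, $z_N$ lies in $B(\bar x,\rho+\delta)$, hence within $\delta$ of some $u_i$. Thus
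$$-\delta\le\max_iy_i^*(M_N)+\varphi(A).$$
Now (3) and (4) give $\gamma\le1/N+\sqrt{8n\log(2N+3)/N}<\gamma_N$, again a contradiction. □

## 5 Necessary optimality conditions on balls of explicit radius

**Theorem 2.** *Consider (VP) under $(A_{map})$ and one of the four conditions in (1), with the corresponding $\gamma_N$. Let $k^0\in K\setminus\{0\}$, $\varepsilon,\lambda>0$ and $c:=\varepsilon/\lambda$, and let $x_0$ be $\varepsilon k^0$-efficient. Then there is $x_\varepsilon\in S$ with the following properties.*

*(i) $f(x_\varepsilon)\le_Kf(x_0)$ and $\|x_\varepsilon-x_0\|\le\lambda$.*

*(ii) Let $\rho>0$, let $f$ be $L$-Lipschitz on $S\cap B(x_\varepsilon,2\rho)$, and let $N\ge2$ be an integer. Then there are $x\in S\cap B(x_\varepsilon,\rho)$ and $y^*\in\Lambda$ such that*
$$y^*(f(u)-f(x))\ge-\big(c\,y^*(k^0)+(L+c\|k^0\|)\gamma_N\big)\|u-x\|\tag{5}$$
*for all $u\in S$ with $\|u-x\|<\rho/N$.*

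*Proof:* Take $x_\varepsilon$ from Theorem 1, so that (i) holds. Put
$$L_1:=L+c\|k^0\|,\qquad Q:=S\cap B(x_\varepsilon,2\rho),\qquad F:=L_1^{-1}\big(f+c\|\cdot-x_\varepsilon\|k^0\big).$$
The map $F$ is 1-Lipschitz on $Q$, and $x_\varepsilon$ is strictly efficient for it. Proposition 1 gives a $(\gamma_N,\rho/N)$-supported point $x\in B(x_\varepsilon,\rho)$ with a multiplier $y^*$. Every $u\in S$ with $\|u-x\|<\rho/N$ belongs to $Q$, so
$$y^*(f(u)-f(x))+c\,y^*(k^0)\big(\|u-x_\varepsilon\|-\|x-x_\varepsilon\|\big)\ge-L_1\gamma_N\|u-x\|.$$
Since $y^*(k^0)\ge0$, the triangle inequality gives (5). □

*Example 2.* Let $f$ be $L$-Lipschitz on $S$. Take $k^0=e$ and $\lambda=\rho=\sqrt\varepsilon$, and put $L_1=L+\sqrt\varepsilon\|e\|$. Choose
$$N=\lceil2^{576L_1^2/\varepsilon}\rceil\ \text{ if $X$ is a Hilbert space},\qquad N=\lceil9L_1^2(\log m)/\varepsilon\rceil\ \text{ under }(A_{cone}2).$$
Then some $x\in S\cap B(x_0,2\sqrt\varepsilon)$ minimizes a function $y^*\circ f+2\sqrt\varepsilon\|\cdot-x\|$, $y^*\in\Lambda$, over all feasible points at distance less than $\sqrt\varepsilon/N$ from $x$.

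*Remark 2.* The centre must be allowed to move. Let $S=\mathbb R$, $K=\mathbb R^2_+$, $e=(1,1)$, $x_0=0$ and $f(x)=(x-|x|/2,\,-x-|x|/2)$. Then (i) forces $x_\varepsilon=0$. But every $y^*\circ f$ with $y^*\in\Lambda$ decreases from $0$ at rate at least $1/2$ in one of the two directions.

We now recover the directional conditions at $x_\varepsilon$ itself. Let $d_S$ be the distance function of $S$. Clarke's tangent cone is $\mathscr T(S,x)=\{h\mid d_S^\circ(x,h)=0\}$, where $d_S^\circ$ is Clarke's directional derivative. Call $v\in Y$ an *upper derivative* of $f:X\to Y$ at $x$ in direction $h$ if, for each $\eta>0$,
$$\frac{f(u+th)-f(u)}t\le_Kv+\eta e$$
for all $u$ near $x$ and all small $t>0$.

**Corollary 1.** *Let $X,Y$ be arbitrary Banach spaces, let $f:X\to Y$ be locally Lipschitz, and let $x_\varepsilon$ and $c$ be as in Theorem 1. There is $y^*\in\Lambda$ such that*
$$y^*(v)\ge-c\,y^*(k^0)\|h\|\tag{6}$$
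*for all $h\in\mathscr T(S,x_\varepsilon)$ and all upper derivatives $v$ at $x_\varepsilon$ in direction $h$.*

*Proof:* Choose $\rho_0,L_1>0$ such that $F:=f+c\|\cdot-x_\varepsilon\|k^0$ is $L_1$-Lipschitz on $B(x_\varepsilon,2\rho_0)$. Put $G:=F+L_1d_S\,e$. For $x\in B(x_\varepsilon,\rho_0)$ and $u\in S\cap B(x_\varepsilon,2\rho_0)$, Theorem 1 gives
$$\varphi(F(x)-F(x_\varepsilon))\ge-L_1\|x-u\|.$$
The infimum of $\|x-u\|$ over these $u$ is $d_S(x)$. Hence $x_\varepsilon$ is weakly efficient for $G$ on $B(x_\varepsilon,\rho_0)$.

Let $E\subseteq X$ be a finite dimensional subspace. Apply Proposition 1 under $(A_{space}3)$ to a multiple of $G$ on $(x_\varepsilon+E)\cap B(x_\varepsilon,\rho_0)$, with $N=j$ and $\rho=\rho_0/j$. We obtain supported points $x_j\to x_\varepsilon$ with multipliers $y_j^*$.

Let $h\in E\cap\mathscr T(S,x_\varepsilon)$, let $v$ be an upper derivative, and choose $t_j\downarrow0$ with $t_j\|h\|<\rho_0/j^2$. Then
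$$-o(1)\le\frac{y_j^*(G(x_j+t_jh)-G(x_j))}{t_j}\le y_j^*(v)+c\,y_j^*(k^0)\|h\|+o(1).$$
So every weak* cluster point of $(y_j^*)$ satisfies (6) for the directions in $E$. The elements of $\Lambda$ with this property form a non-empty weak* compact set, which decreases as $E$ increases. These sets have a common point. □

*Remark 3.* The derivative $Df(x,h)$ of [13] and the strict derivative are upper derivatives. The proof of [13, Theorem 2] uses, through Lemma 3 there, an order Lipschitz condition. For normal cones that condition implies local Lipschitz continuity. Thus Corollary 1 with $\lambda=\sqrt\varepsilon$ gives assertions (ii) and (iii) of that theorem, and assertion (iv) is deduced there from (iii).

*Remark 4.* Theorems 3–5 of [13] treat an ordering cone $K_0$, possibly with empty interior, through a closed normal cone $K$ with $K_0\setminus\{0\}\subset\operatorname{int}K$. Our results apply to this $K$, and every $y^*\in\Lambda$ is strictly positive on $K_0\setminus\{0\}$. Dividing (6) by $y^*(k^0)$ gives Theorems 3 and 4 there.

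If $Y$ is finite dimensional, let $\rho\to0$ and $N\to\infty$ in (5). A subsequence of the multipliers converges in norm to some $y^*$. We obtain local minimizers $x_j\to x_\varepsilon$ of $y^*\circ f+c_j\|\cdot-x_j\|$ on $S$, with $c_j\to c\,y^*(k^0)$. In an Asplund space, the fuzzy sum rule (see [17]) and a weak* limit then give the subdifferential inclusion of Theorem 5 there.

## 6 Sharpness of the estimates in general spaces

Fix $X,Y,K$ and $e$.

**Definition 2.** $\Gamma(N)$ is the infimum of all $\gamma>0$ with the following property. For every closed $Q\subseteq X$, every 1-Lipschitz $F:Q\to Y$ with a strictly efficient point $\bar x$, and every $\rho>0$, the set $Q\cap B(\bar x,\rho)$ contains a $(\gamma,\rho/N)$-supported point.

The function $\Gamma$ is non-increasing, and it is the optimal constant in Theorem 2. Indeed, the proof of that theorem works for every $\gamma_N>\Gamma(N)$. Conversely, suppose that its conclusion always holds with some number $\gamma_N$. Apply it to $S=Q$, $f=F$, $x_0=\bar x$, $k^0=e$ and $\lambda=\sqrt\varepsilon$. Assertion (i) forces $x_\varepsilon=\bar x$, and letting $\varepsilon\to0$ gives $\Gamma(N)\le\gamma_N$.

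**Lemma 5.** *Assume $(A_{cone}1)$, let $Y$ be not superreflexive, and let $\theta$ be as in Lemma 1. Suppose that $D\ge1$, $H>2DN$ and that $\iota:T_H\to X$ satisfies*
$$D^{-1}d_T(v,w)\le\|\iota(v)-\iota(w)\|\le d_T(v,w)\qquad(v,w\in T_H).\tag{7}$$
*Then $\Gamma(N)\ge\theta/(4D\|e\|)$.*

*Proof:* Let $M$ be the map of Lemma 1. Put $\theta':=\theta/(2\|e\|)$, $Q:=\iota(T_H)$, $\bar x:=\iota(o)$ and
$$F(\iota(v)):=\frac{M(v)-\theta'|v|e}{2D}.$$
Along an edge, $F$ changes by at most $1/D$ in norm. So $F$ is 1-Lipschitz by (7). Since $\theta'<\theta$, the point $\bar x$ is strictly efficient.

Take $\rho=2N$, so that $\rho/N=2$. If $\iota(v)\in B(\bar x,\rho)$, then $|v|\le2DN<H$. Hence $v$ has two children, whose images lie within distance $1$ of $\iota(v)$. The mean of $F$ over these images is $F(\iota(v))-\theta'e/(2D)$. For every $y^*\in\Lambda$, one child therefore lowers $y^*\circ F$ by at least $\theta'/(2D)$. So $\iota(v)$ is not $(\gamma,2)$-supported for any $\gamma<\theta'/(2D)$. □

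**Theorem 3.** *Assume $(A_{cone}1)$.*

*(i) $\Gamma(N)\to0$ as $N\to\infty$ if and only if $X$ or $Y$ is superreflexive.*

*(ii) Let $Y$ be not superreflexive, let $X=l^s$ or $X=L^s[0,1]$ with $1<s<\infty$, and put $p=\max\{s,2\}$. There are $C_1,C_2>0$ such that*
$$C_1(\log N)^{-1/p}\le\Gamma(N)\le C_2(\log N)^{-1/p}\qquad(N\ge2).$$
*For such $Y$, the lower bound with $p=2$ holds for every infinite dimensional $X$.*

*Proof:* (i) If $Y$ is superreflexive, apply Remark 1 and Proposition 1.

If $X$ is superreflexive, choose a norm $\|\cdot\|'$ satisfying $(A_{space}1)$ and an integer $a$ with $\|\cdot\|\le\|\cdot\|'\le a\|\cdot\|$. Proposition 1 in the new norm gives a point of $B(\bar x,\rho)$ that is $(a\gamma_N,\rho/(aN))$-supported in the old norm. Hence $\Gamma(aN)\le a\gamma_N\to0$.

If $X$ is not superreflexive, Bourgain's theorem [5] gives maps (7) for all $H$, with $D$ independent of $H$. If $Y$ is not superreflexive either, Lemma 5 shows that $\inf_N\Gamma(N)>0$.

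(ii) The upper bound follows from Proposition 1 and Remark 1. For the lower bound we use the tree embedding of Bourgain [5] and Matoušek [16]. Let $p\ge2$, and let $(b_w)_{w\in T_H}$ be distinct unit coordinate vectors of $l^p$. Write $w\preceq v$ if $w$ is an initial segment of $v$, and put
$$\iota_0(v):=\sum_{o\ne w\preceq v}(|v|-|w|+1)^{1-1/p}\,b_w .$$
For $k\ge1$ we have $(k+1)^{1-1/p}-k^{1-1/p}\le k^{-1/p}$. So the images of adjacent nodes are at distance at most $(2+\log H)^{1/p}$.

Let $v\neq v'$ and $|v|\ge|v'|$. The last $a$ nodes on the path to $v$, for some $a\ge d_T(v,v')/2$, are not initial segments of $v'$. Hence
$$\|\iota_0(v)-\iota_0(v')\|\ge\Big(\sum_{k=1}^ak^{p-1}\Big)^{1/p}\ge\frac a{p^{1/p}}\ge\frac{d_T(v,v')}3 .$$
A multiple of $\iota_0$ thus satisfies (7) in $l^p$ with $D=3(2+\log H)^{1/p}$.

The space $L^p[0,1]$ contains $l^p$ isometrically. By Dvoretzky's theorem, every infinite dimensional Banach space contains 2-isomorphic copies of all finite dimensional Euclidean spaces. In all cases of the assertion we therefore obtain (7) with $D=6(2+\log H)^{1/p}$. For $H=100N^2$ we have $D\le18N$, so $H>2DN$. Lemma 5 completes the proof. □

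*Remark 5.* The lower bounds persist under the stronger hypothesis on $x_0$ used in [13]. The set $Q$ in Lemma 5 is finite. After multiplying $Q$, $\rho$ and the values of $F$ by one small factor, we have $F(\bar x)\le_KF(x)+\varepsilon e$ for all $x\in Q$.

## 7 Problems with finite dimensional image spaces

For finitely many criteria the error decays like a power of $N$. The lower bound below adapts the random walk construction from prediction with expert advice (cf. [6]).

**Theorem 4.** *Let $Y=\mathbb R^m$, $m\ge2$, carry the maximum norm. Let $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and $b:=\lfloor\log_2m\rfloor$.*

*(i) For every Banach space $X$ and $N\ge2$, we have $\Gamma(N)\le3\sqrt{(\log m)/N}$.*

*(ii) For $X=\mathbb R^{b+1}$ with the sum norm and $N\ge\max\{b,2\}$, we have $\Gamma(N)\ge\frac1{36}\sqrt{b/N}$.*

*Proof:* Assertion (i) is contained in Proposition 1.

For (ii), choose an odd integer $a$ with $3N<ab\le5N$. Let $(W_k)$ be the simple symmetric random walk starting at $0$, and put
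$$g(j,w):=\mathbb E|w+W_{a-j}|\qquad(0\le j\le a,\ w\in\mathbb Z).$$
The function $g$ is 1-Lipschitz in each variable, and
$$g(j,w)=\tfrac12\big(g(j+1,w+1)+g(j+1,w-1)\big)\qquad(j<a).\tag{8}$$
We have $\mathbb E|W_{k+1}|-\mathbb E|W_k|=\mathbb P(W_k=0)$. For even $k<a$ this probability exceeds $1/(2\sqrt a)$. Put $\vartheta:=1/(4\sqrt a)$. Since $a-1$ is even,
$$|w|-g(j,w)+g(0,0)\ge\mathbb E|W_a|-\mathbb E|W_{a-j}|>\vartheta j\qquad(1\le j\le a).\tag{9}$$

For $t\in\{0,\dots,ab\}$ and $1\le i\le b$ let $t_i:=\min\{a,\max\{0,t-(i-1)a\}\}$. Then $\sum_it_i=t$. Let $Q$ consist of the integer points $(t,w_1,\dots,w_b)$ with $0\le t\le ab$ and $|w_i|\le t_i$. For $\sigma\in\{\pm1\}^b$ define
$$F_\sigma(t,w):=\frac12\Big(\sum_{i=1}^b\big(\sigma_iw_i-g(t_i,w_i)+g(0,0)\big)-\vartheta t\Big).$$
Repeating components if necessary, we obtain a 1-Lipschitz map $F:Q\to\mathbb R^m$ with $F(0)=0$. By (9), the origin is strictly efficient.

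Take $\rho=3N$, and let $(t,w)\in Q\cap B(0,\rho)$. Then $t<ab$, so $(i-1)a\le t<ia$ for some $i\le b$. Replacing $t$ by $t+1$ and $w_i$ by $w_i\pm1$ gives two points of $Q$ at distance $2<\rho/N$ from $(t,w)$. By (8), the mean of $F$ over them is $F(t,w)-\vartheta e/2$. Hence $(t,w)$ is not $(\gamma,3)$-supported for any $\gamma<\vartheta/4$. It follows that
$$\Gamma(N)\ge\frac1{16\sqrt a}\ge\frac1{36}\sqrt{\frac bN}.\qquad\square$$

*Remark 6.* Taking $m=2^{n-1}$ shows that, among $n$-dimensional spaces $X$ with $2\le n\le N+1$, the third line of (1) is optimal up to a factor of order $\sqrt{\log N}$. We do not determine whether this factor is needed, and the numerical constants in (1) have not been optimized.
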